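\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\wcP}{\widetilde{\mathcal{P}}}
\newcommand{\argmin}{\mathop{\rm argmin}}
\newcommand{\proofb}{\noindent\textit{Proof -~}}
\newcommand{\proofe}{\hfill$\Box$\medskip}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}
\begin{center}
{\Large\textbf{Sharp complexity bounds for a regularization of\\ ill-posed bilevel optimization problems}}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Bergounioux and Haddou approximate a pessimistic bilevel problem by adding $\eps f^2$ to the follower's cost, where $f$ is the leader's payoff. We show that the penalized problem can be harder than its limit, and we measure by how much. For bilinear data on polytopes, with a follower's cost independent of the leader, the limit is a linear program. Normalize its value to $1$ and suppose that the penalized value is at least $c<1$. If ${\rm P}\neq{\rm NP}$, a penalized payoff $s<c$ can be guaranteed in polynomial time exactly when $2s\le 1+c-\sqrt{(1-c)(1+3c)}$. Finding a local solution is also NP-hard. Under quadratic growth, it is NP-hard to come within a fixed factor less than $2$ of the optimal error, however small $\eps$ is chosen. A relaxation attains the factor $2$ asymptotically for semialgebraic data with an error of order $\eps$. Finally, the optimistic variant with $-\eps f^2$ is $\Sigma_2^p$-complete for bilinear data with $f$ independent of the leader, even with one leader variable.
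\end{abstract}

\section{Introduction}

In a bilevel problem a leader commits to a decision, and a follower then minimizes his own cost. If the follower has several optimal responses, the pessimistic formulation credits the leader with the worst of them. The resulting objective is in general discontinuous, and it is natural to regularize it.

Let $K$ and $C$ be nonempty compact convex subsets of Euclidean spaces. The payoff $f(y,x)$ and the cost $h(y,x)$ are $\mathcal C^1$ near $K\times C$ and convex in $x\in C$, and $f>0$ on $K\times C$. We put
$$\cS(y)=\argmin_{x\in C}h(y,x),\qquad v(y)=\min_{x\in\cS(y)}f(y,x).$$
The pessimistic problem $(\wcP)$ is to maximize $v$ over $K$, and its value is $\beta^*=\sup_K v$. For $\eps>0$ and an integer $k\ge1$, the penalized problem is
$$(\cP_\eps)\quad\left\{\begin{array}{l}\max f(y,x)\\ y\in K,\ x\in\cS_\eps(y),\end{array}\right.
\qquad \cS_\eps(y)=\argmin_{x\in C}\{h(y,x)+\eps f^k(y,x)\}.$$
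We write $v_\eps(y)=\max\{f(y,x)\mid x\in\cS_\eps(y)\}$ and $V_\eps=\max_Kv_\eps$. These maxima exist because the graph of $\cS_\eps$ is compact.

The linear penalty $k=1$ goes back to Molodtsov \cite{Mol}; see also \cite{LM}. Bergounioux and Haddou \cite{BH} take $k=2$, which makes the leader's payoff single valued and continuous. They estimate the error $\beta^*-V_\eps$ under Hoffman-type assumptions, and they propose an approximate solution of $(\cP_\eps)$ as a more tractable substitute for $(\wcP)$. They also suggest the penalty $-\eps f^2$ for the optimistic problem. For a fixed leader's decision, the order of the error is now well understood \cite{FT,CSJW}, and sharp exponents are given in \cite{SSJ}. We address the other half of the proposal: how well can $(\cP_\eps)$ be solved?

We call an instance \emph{bilinear} if $K$ and $C$ are rational polytopes given by inequalities, and $f$ and $h$ have rational coefficients and are affine in each of $y$ and $x$. It is \emph{separated} if $h$ does not depend on $y$. In a separated bilinear instance $\cS(y)$ is a fixed face of $C$, so $(\wcP)$ is a linear program by duality. We obtain three results.
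\begin{itemize}
\item For separated bilinear instances with $\beta^*=1$, we find the exact approximation threshold of $(\cP_\eps)$ for every $k$, assuming ${\rm P}\neq{\rm NP}$. For example, if $k=2$ and $V_\eps\ge0.99$, one can reach $0.89$ in polynomial time, but reaching $0.90$ is NP-hard. If $k=1$, no fixed positive payoff can be guaranteed. For $k=2$, local solutions are hard to find as well.
\item Taking $\eps$ smaller does not remove the difficulty. Under the second-order assumption of \cite{BH}, there are separated instances with $(\wcP)$ a linear program on which the optimal error cannot be approached within a fixed factor less than $2$, for any small $\eps$, unless ${\rm P}={\rm NP}$. For semialgebraic data with an error of order $\eps$, a relaxation attains the factor $2$ asymptotically.
\item With the penalty $-\eps f^2$, the decision problem is $\Sigma_2^p$-complete for bilinear instances with $f$ independent of $y$. This holds even if $K$ is an interval and $\cS(y)=\{0\}$ for all $y$.
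\end{itemize}

The closest earlier results concern pricing. For $k=1$, the separated problem $(\cP_\eps)$ has the form of the toll-setting problem \cite{LMS}, which is NP-hard and has logarithmic approximations \cite{RSM,BHK}; see \cite{BCK} for a constant-factor lower bound. Plain NP-hardness of $(\cP_\eps)$ is therefore to be expected. What is new, to our knowledge, is that the upper and lower bounds match exactly. Gan, Han, Wu and Xu \cite{GHWX} showed that a different regularization, by nearly optimal responses, makes bimatrix Stackelberg games NP-hard. Bolte, Le, Pauwels and Vaiter \cite{BLPV} proved $\Sigma_2^p$-hardness for polynomial bilevel programs, and Sugishita and Carvalho \cite{SC} proved NP-completeness for linear ones with a single leader variable. Our third result reaches $\Sigma_2^p$ with a single leader variable and a constant follower's Hessian of rank one.

Section 2 introduces a relaxation of $(\cP_\eps)$. Section 3 contains the threshold and the result on local solutions. Error estimates as $\eps\to0$ are the subject of Section 4, and Section 5 treats the optimistic variant.

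\section{The penalized problem and its relaxation}

We first reduce all penalties to linear ones. For $\lambda>0$ and $t>0$ let
$$\cR_\lambda(y)=\argmin_{x\in C}\{h(y,x)+\lambda f(y,x)\},\qquad u_\lambda(y)=\max_{x\in\cR_\lambda(y)}f(y,x),\qquad\lambda(t)=k\eps t^{k-1}.$$

\begin{lemma}\label{lin}
The function $\lambda\mapsto u_\lambda(y)$ is nonincreasing. For $t>0$, we have $v_\eps(y)\ge t$ if and only if $u_{\lambda(t)}(y)\ge t$.
\end{lemma}
\proofb Let $\mu<\lambda$, $x\in\cR_\mu(y)$ and $x'\in\cR_\lambda(y)$. Adding the two optimality inequalities gives
\begin{equation}\label{mono}
f(y,x')\le f(y,x).
\end{equation}
This proves the first assertion. The second is trivial for $k=1$, so let $k\ge2$. Take $x\in\cS_\eps(y)$ with $f(y,x)=\tau:=v_\eps(y)$. The functions $h+\eps f^k$ and $h+\lambda(\tau)f$ have the same $x$-gradient at $(y,x)$, and the latter is convex. Hence $x\in\cR_{\lambda(\tau)}(y)$. If $t\le\tau$, then $u_{\lambda(t)}(y)\ge u_{\lambda(\tau)}(y)\ge\tau\ge t$. If $t>\tau$, then $\lambda(t)>\lambda(\tau)$, and (\ref{mono}) gives $u_{\lambda(t)}(y)\le\tau<t$. \proofe

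The relaxation is
$$(\cQ_\lambda)\qquad M(\lambda)=\max_{y\in K}G_\lambda(y),\qquad G_\lambda(y)=\min_{x\in C}\{h(y,x)+\lambda f(y,x)\}-\min_{x\in C}h(y,x).$$
The function $G_\lambda/\lambda$ is the familiar value function penalty \cite{YZ}. A smoothed version is used for pessimistic problems in \cite{CZZ}. The next inequalities are akin to those used to analyse single-price algorithms \cite{BHK}.

\begin{lemma}\label{sand}
For $y\in K$ and $0<\mu\le\lambda$,
\begin{equation}\label{eqsand}
\lambda u_\lambda(y)\le G_\lambda(y)\le\lambda v(y),\qquad G_\lambda(y)-G_\mu(y)\le(\lambda-\mu)\,u_\mu(y).
\end{equation}
Consequently $v_\eps\le v$, and $V_\eps\ge t>0$ implies $M(\lambda(t))\ge t\lambda(t)$.
\end{lemma}
\proofb For the first inequality, evaluate $h+\lambda f$ at a point of $\cR_\lambda(y)$ where $f=u_\lambda(y)$, and use $h\ge\min_Ch$. For the second, test the minimum with a point of $\cS(y)$ where $f=v(y)$. For the third, test it with a point of $\cR_\mu(y)$. The consequences follow from Lemma \ref{lin}. \proofe

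A bilinear instance has \emph{listed responses} if the input includes rational points $x^1,\dots,x^J\in C$ such that every $\cS(y)$ contains one of them. For a separated instance one point suffices, and a linear program finds it.

\begin{prop}\label{easy}
Fix $k$ and consider bilinear instances, with rational $\eps,\lambda,t>0$.

(i) With listed responses, $(\cQ_\lambda)$ can be solved in polynomial time.

(ii) The question whether $V_\eps\ge t$ is in {\rm NP}. It is in {\rm P} if all vertices of $C$ are part of the input.
\end{prop}
\proofb (i) We have $G_\lambda(y)=\max_j\min_{x\in C}\{h(y,x)+\lambda f(y,x)-h(y,x^j)\}$. For each $j$, dualizing the inner minimum turns the maximization over $y$ into a linear program.

(ii) By Lemma \ref{lin}, $V_\eps\ge t$ if and only if some vertex $x$ of $C$ and some $y\in K$ satisfy $x\in\cR_{\lambda(t)}(y)$ and $f(y,x)\ge t$. For a given $x$, this is a linear system in $y$ and the Lagrange multipliers. One guesses $x$, or enumerates the vertices as in \cite{CS}. \proofe

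\section{Approximation results}

\subsection{A family of hard instances}

Let $\cF$ be a family of nonempty subsets of $\{1,\dots,m\}$. A set $X$ \emph{splits} $e\in\cF$ if $e$ meets both $X$ and its complement. Let $\nu(X)$ be the number of members of $\cF$ that $X$ does not split, and call $X$ a \emph{splitting} if $\nu(X)=0$. Deciding whether a splitting exists is NP-complete \cite[Problem SP4]{GJ}. We set
$$K=\{y=(y_0,\dots,y_m)\mid 0\le y_i\le y_0\le1\ \ (1\le i\le m)\},$$
$$g(y)=y_0-\sum_{e\in\cF}\Big(y_0-\max_{i\in e}y_i+\min_{i\in e}y_i\Big).$$
The function $g$ is positively homogeneous, and $g(y)\le y_0\le1$ on $K$.

\begin{lemma}\label{split}
If $y\in K$ and $g(y)>0$, one of the sets $X_\tau=\{i\ge1\mid y_i>\tau\}$ is a splitting. If a splitting exists, $g$ takes every value of $[0,1]$ on $K$.
\end{lemma}
\proofb The set $X_\tau$ splits $e$ exactly when $\min_ey_i\le\tau<\max_ey_i$. Hence
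\begin{equation}\label{coarea}
g(y)=\int_0^{y_0}\big(1-\nu(X_\tau)\big)\,d\tau,
\end{equation}
which gives the first claim. If $X$ is a splitting, then $g(\tau,\tau\mathbf 1_X)=\tau$ for $\tau\in[0,1]$. \proofe

The follower's variable is $x=(w,z,q)$, and $C$ is defined by
$$0\le z\le w\le1,\qquad q_{eij}\ge0\quad(e\in\cF,\ i,j\in e),\qquad\sum_{i,j\in e}q_{eij}=1-w\quad(e\in\cF).$$
Consider the bilinear function
$$\ell(y,x)=(1-w)y_0-\sum_{e\in\cF}\sum_{i,j\in e}q_{eij}\,(y_0-y_i+y_j).$$
For fixed $y$, $w$ and $z$,
\begin{equation}\label{elim}
\max_q\ell(y,x)=(1-w)\,g(y)\le1-w.
\end{equation}
In the instances of Sections 3 and 4, $h$ depends only on $(w,z)$, and $q$ enters $f$ only through a negative multiple of $\ell$. So in computing $v$, $u_\lambda$ and $G_\lambda$ we may replace $\ell$ by $(1-w)g(y)$ and forget $q$.

These variables have a simple interpretation. The penalized follower wishes to harm the leader. He can do serious harm at a cost, through $z$. If $g(y)>0$, he can instead do mild harm for free, through $1-w$. The leader gains by offering this second option, but to do so she must find a splitting.

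\subsection{The approximation threshold}

\begin{theo}\label{main}
Fix an integer $k\ge1$ and rationals $\eps>0$ and $0<s<c<1$.

(i) Suppose that
\begin{equation}\label{cond}
c^{k-1}(c-s)\ge s^{k-1}(1-s).
\end{equation}
On bilinear instances with listed responses, $\beta^*\le1$ and $V_\eps\ge c$, one can find in polynomial time a point $y\in K$ with $v_\eps(y)\ge s$.

(ii) Suppose that (\ref{cond}) fails. Then it is NP-hard to distinguish $V_\eps\ge c$ from $V_\eps<s$, and the task in (i) is NP-hard. This holds even for separated bilinear instances in which $y=0$ solves $(\wcP)$ and $\beta^*=1$.
\end{theo}
\proofb Put $\lambda=\lambda(c)$ and $\mu=\lambda(s)$, so that (\ref{cond}) reads $\lambda(c-s)\ge\mu(1-s)$.

(i) This inequality forces $\lambda>\mu$, since $c<1$. Compute a solution $y$ of $(\cQ_\lambda)$ by Proposition \ref{easy}. By (\ref{cond}) and Lemma \ref{sand},
$$\mu+(\lambda-\mu)s\le\lambda c\le G_\lambda(y)\le G_\mu(y)+(\lambda-\mu)u_\mu(y)\le\mu+(\lambda-\mu)u_\mu(y).$$
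Thus $u_\mu(y)\ge s$, and $v_\eps(y)\ge s$ by Lemma \ref{lin}.

(ii) Now $\lambda(c-s)<\mu(1-s)$. Choose a rational $b\in(0,s)$ close to $s$, and then a rational $R$, such that
$$\lambda(c-b)<R<\mu(1-b).$$
With $K$ and $C$ as above, let
$$h=Rz,\qquad f=1-(1-b)(z+\ell).$$
By (\ref{elim}), $f\ge b>0$. We have $\cS(y)=\{z=0\}$ and $v(y)=1-(1-b)g(y)^+$. Hence $\beta^*=v(0)=1$.

After elimination of $q$, the pair $(h,f)$ is affine on the triangle $0\le z\le w\le1$. At the vertices $(w,z)=(0,0),(1,0),(1,1)$ it takes the values
$$\big(0,\,1-(1-b)g(y)\big),\qquad(0,1),\qquad(R,b).$$
If $g(y)\le0$, the third vertex is the only minimizer of $h+\mu f$, because $R+\mu b<\mu$. Then $u_\mu(y)=b<s$, and so $v_\eps(y)<s$. By Lemma \ref{split}, $V_\eps<s$ if there is no splitting.

If there is a splitting, choose $y$ with $g(y)=(1-c)/(1-b)$. At the first vertex $f=c$, and this vertex minimizes $h+\lambda f$, because $\lambda c<\min\{\lambda,R+\lambda b\}$. Then $u_\lambda(y)=c$, and so $V_\eps\ge c$. Finally, any $y$ with $v_\eps(y)\ge s$ has $g(y)>0$ and yields a splitting. \proofe

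\begin{cor}
For $k=2$, condition (\ref{cond}) is equivalent to
$$s\le s^*(c):=\frac{1+c-\sqrt{(1-c)(1+3c)}}{2}.$$
Unless ${\rm P}={\rm NP}$, $(\cP_\eps)$ has no polynomial-time constant-factor approximation on separated bilinear instances.
\end{cor}
\proofb The condition is $s^2-(1+c)s+c^2\ge0$. This polynomial is negative at $s=c$, and $s^*(c)$ is its smaller root. Moreover $s^*(c)\sim c^2$ as $c\to0$, so $s^*(c)/c\to0$. \proofe

\begin{rem}\rm
We have $s^*(1-\eta)=1-\sqrt\eta+O(\eta)$, so an optimal loss $\eta$ becomes a loss of about $\sqrt\eta$ in polynomial time. For $k=1$, condition (\ref{cond}) never holds. The square of \cite{BH} therefore gives a guarantee that the linear penalty lacks. No fixed power closes the gap, since (\ref{cond}) fails when $s$ is close to $c$.
\end{rem}

\begin{rem}\rm
The gap in (ii) does not need large payoffs. H{\aa}stad \cite{Has} proved that, for families of four-element sets and any fixed $\eta>0$, it is NP-hard to distinguish those with a splitting from those in which no $X$ splits more than a fraction $7/8+\eta$ of the sets. Take $\eta=1/72$, and multiply the sums over $e$ in $g$ and $\ell$ by $9/|\cF|$. In the second case (\ref{coarea}), with the same factor in front of $\nu$, gives $g\le0$. The proof is otherwise unchanged, and now $0<f\le19$.
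\end{rem}

\subsection{Local solutions}

One might settle for a local solution of $(\cP_\eps)$. Local solutions are known to be hard to find for quadratic programs \cite{AZ} and for general linear bilevel programs \cite{PR}. A homogeneity argument in the spirit of \cite{AZ} shows that the penalty alone creates this difficulty.

\begin{theo}
Let $k=2$ and fix a rational $\eps>0$. On separated bilinear instances, it is NP-hard to find a point at distance less than $1/2$ from a local maximizer of $v_\eps$ on $K$.
\end{theo}
\proofb Keep $K$ and $C$, and take
$$h=\frac{2\eps}{3}z,\qquad f=1-\Big(\frac12+\frac{y_0}{16}\Big)z-\frac{\ell}{8}\ \ge\ \frac7{16}.$$
The smaller value of $f$ at the vertices $(0,0)$ and $(1,0)$ is $A=1-g(y)^+/8\ge7/8$. Its value at $(1,1)$ is $B=1/2-y_0/16\le1/2$. Put
$$\gamma(y)=g(y)^+-\frac{y_0}2\in\Big[-\frac12,\frac12\Big],\qquad t^*=\frac1{3(A-B)}=\frac{8}{3(4-\gamma(y))}.$$
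Comparing $2\eps tA$ with $2\eps/3+2\eps tB$ shows that $u_{2\eps t}(y)=A$ for $t\le t^*$, and $u_{2\eps t}(y)=B$ for $t>t^*$. Since $B<16/27\le t^*\le16/21<A$, Lemma \ref{lin} gives $v_\eps(y)=t^*$. So $v_\eps$ and $\gamma$ have the same local maximizers.

If $y\ne0$ and $g(y)\le0$, moving $y$ toward $0$ increases $\gamma$. Hence, if there is no splitting, $0$ is the only local maximizer.

Suppose there is a splitting $X$. Then $\gamma$ increases from $0$ in the direction $(1,\mathbf 1_X)$, so $0$ is not a local maximizer. Next let $g(y)>0$ and $y_0<1$. Choose a splitting $X_\tau$ by Lemma \ref{split}, and add $\sigma(1,\mathbf 1_{X_\tau})$ to $y$, with $\sigma>0$ small. The new point is in $K$. In every $e$ the maximum grows by $\sigma$ and the minimum is unchanged, so $\gamma$ grows by $\sigma/2$. Thus every local maximizer has $y_0=1$.

Comparing the coordinate $y_0$ of the returned point with $1/2$ therefore decides whether a splitting exists. \proofe

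\section{Error estimates}

The previous instances were built for a given $\eps$. We now fix the instance first and let $\eps$ go to $0$. In this section $k=2$, and
$$E(\eps)=\beta^*-V_\eps\ge0$$
is the error studied in \cite{BH}. We compare it with the error $\beta^*-v_\eps(y)$ of a decision $y$ that one can compute.

\subsection{An upper bound for the relaxation}

\begin{theo}\label{upper}
Let $K$, $C$, $f$ and $h$ be semialgebraic. Assume that, for some $\theta>0$, the ratio $E(\eps)/\eps^\theta$ stays between two positive constants as $\eps\to0$. Let $\hat y_\eps$ be any solution of $(\cQ_\lambda)$ with $\lambda=2\eps\beta^*$. Then
$$\beta^*-v_\eps(\hat y_\eps)\le\big(1+\theta+o(1)\big)E(\eps)\qquad\mbox{as }\eps\to0.$$
\end{theo}
\proofb Put $\Lambda(\lambda)=\lambda\beta^*-M(\lambda)$, so that $0\le\Lambda(\lambda)\le\lambda\beta^*$ by (\ref{eqsand}). This function is semialgebraic. On some interval $(0,\lambda_0)$ it is therefore the sum of a convergent Puiseux series \cite{BCR}. Either it vanishes there, or
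\begin{equation}\label{puis}
\Lambda(\lambda)\sim\kappa\lambda^r,\qquad\Lambda'(\lambda)\sim r\kappa\lambda^{r-1}\qquad(\kappa>0,\ r\ge1).
\end{equation}
In both cases $M'\le\beta^*$ near $0$.

Let $\lambda=2\eps\beta^*$ be small, and write $\hat y=\hat y_\eps$. For $0<\mu_0<\mu<\lambda$, Lemmas \ref{lin} and \ref{sand} give
$$\frac{M(\lambda)-M(\mu)}{\lambda-\mu}\le\frac{G_\lambda(\hat y)-G_\mu(\hat y)}{\lambda-\mu}\le u_\mu(\hat y)\le u_{\mu_0}(\hat y).$$
Hence $u_{\mu_0}(\hat y)\ge M'(\lambda)$ for all $\mu_0\in(0,\lambda)$. If $0<t<M'(\lambda)$, we may take $\mu_0=2\eps t$, and we get $v_\eps(\hat y)\ge t$. So $v_\eps(\hat y)\ge M'(\lambda)$.

On the other hand, Lemma \ref{sand} gives $M(\tilde\lambda)\ge\tilde\lambda V_\eps$ for $\tilde\lambda=2\eps V_\eps$. Together,
$$\frac{\Lambda(\tilde\lambda)}{\tilde\lambda}\le E(\eps)\le\beta^*-v_\eps(\hat y)\le\Lambda'(\lambda).$$
Since $E(\eps)>0$, we are in the case (\ref{puis}). Since $E(\eps)\to0$, we have $\tilde\lambda\sim\lambda$. The outer terms are thus equivalent to $\kappa\lambda^{r-1}$ and $r\kappa\lambda^{r-1}$. This gives $r=1+\theta$ and the result. \proofe

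If the instance is separated and $f$ is concave in $y$, then $(\cQ_\lambda)$ is a concave maximization problem. We now show that the factor $1+\theta$ cannot be lowered in that class when $1/\theta$ is an integer.

\subsection{A lower bound under a growth assumption}

Let $y^*$ solve $(\wcP)$. Put $\alpha^*=\min_Ch(y^*,\cdot)$ and $C^*=\{x\in\cS(y^*)\mid f(y^*,x)=\beta^*\}$, and consider the condition
$$(\mathcal H_p)\qquad{\rm dist}(x,C^*)^p\le\delta\big[(h(y^*,x)-\alpha^*)^++(f(y^*,x)-\beta^*)^+\big]\qquad(x\in C).$$
For $p=2$ this is the second-order assumption of \cite{BH}, imposed on the feasible set. Under that assumption, the estimate stated there is $E(\eps)=o(\eps^{1-\tau})$ for all $\tau>0$.

\begin{theo}\label{lower}
Fix an integer $p\ge2$, put $\theta=1/(p-1)$, and let $1\le\rho<1+\theta$. There are $\eps_0>0$ and a class of separated instances with the following properties.

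(i) $K$ and $C$ are rational polytopes, $f$ is bilinear, and $h$ is a rational function, convex and analytic near $C$. Problem $(\wcP)$ is a linear program, with solution $y^*=0$ and value $1$. Condition $(\mathcal H_p)$ holds with $\delta=p2^p$, and
$$\tfrac12\eps^\theta\le E(\eps)\le(2\eps)^\theta\qquad(0<\eps\le\eps_0).$$

(ii) It is NP-hard to find $y\in K$ such that $1-v_\eps(y)\le\rho E(\eps)$ for at least one $\eps\in(0,\eps_0]$.
\end{theo}
\proofb Since $1-1/p=1/(1+\theta)$, there is a rational $\eta\in(0,1/2]$ with
\begin{equation}\label{eta}
\rho\,(1+\eta)\,(1-1/p+\eta)<1.
\end{equation}
Let $\eps_0=\eta^{p-1}/2$. For $\eps\le\eps_0$ we have $\sigma:=(2\eps)^\theta\le\eta$.

Take $K$ and $C$ from Section 3.1, add the constraint $w\ge\eta$ to $C$, and set
$$h=\frac{z^p}{p\,2^p\,w^{p-1}},\qquad f=1-\frac{z+\ell}2\ \ge\ \frac12.$$
The function $h$ is analytic for $w>0$. It is convex on $C$, being the perspective of a convex function on $\R_+$; this is the convexity meant in (i). We have $\cS(y)=\{z=0\}$, so $(\wcP)$ is a linear program, and $v(y)=1-(1-\eta)g(y)^+/2$. Thus $y^*=0$ is a solution and $\beta^*=1$. As $f(0,x)=1-z/2$, we get $C^*=\{z=0\}$ and ${\rm dist}(x,C^*)^p=z^p\le p2^ph$.

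Put $\xi=z/(2w)\in[0,1/2]$. After elimination of $q$, we have $f=1-w\xi-(1-w)g(y)/2$ and
\begin{equation}\label{lag}
h+\lambda f=\lambda-w\Big(\lambda\xi-\frac{\xi^p}p\Big)-(1-w)\frac{\lambda g(y)}2.
\end{equation}
For $0<\lambda\le2\eps$, the expression $\lambda\xi-\xi^p/p$ has its maximum $(1-1/p)\lambda^{1+\theta}$ only at $\xi=\lambda^\theta\le1/2$.

Suppose first that $g(y)\le0$. The only minimizer of (\ref{lag}) is $w=1$, $\xi=\lambda^\theta$, so $u_\lambda(y)=1-\lambda^\theta$. Lemma \ref{lin} with $t=1-\sigma$ gives $v_\eps(y)\ge1-\sigma$. Taking $y=0$, we obtain $E(\eps)\le\sigma$. The same lemma with $t=v_\eps(y)\le1$ gives $t\le1-\sigma t^\theta\le1-\sigma t$. Therefore
\begin{equation}\label{no}
g(y)\le0\quad\Longrightarrow\quad1-v_\eps(y)\ge\frac{\sigma}{1+\sigma}\ge\frac\sigma{1+\eta}.
\end{equation}

Next take $\lambda=2\eps V_\eps\in[\eps,2\eps]$, and test (\ref{lag}) at $w=1$, $\xi=\lambda^\theta$. By Lemma \ref{sand},
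$$\lambda V_\eps\le M(\lambda)\le\lambda-(1-1/p)\lambda^{1+\theta}.$$
So $E(\eps)\ge\eps^\theta/2$, and (i) is proved.

Suppose now that a splitting exists. Choose $y$ with $g(y)=2(1-1/p)\sigma\le1$, and take $\lambda=2\eps$. Every point with $\xi=\sigma$ then minimizes (\ref{lag}). The one with $w=\eta$ shows that
$$u_{2\eps}(y)\ge t:=1-(1-1/p+\eta)\sigma\in(0,1).$$
Hence $u_{2\eps t}(y)\ge t$, and $V_\eps\ge t$. By (\ref{eta}), $\rho E(\eps)<\sigma/(1+\eta)$ for every $\eps\le\eps_0$. In view of (\ref{no}), any point as in (ii) has $g>0$, and it yields a splitting by Lemma \ref{split}. \proofe

\begin{rem}\rm
The order $\eps^{1/(p-1)}$ in (i) is the one known to be sharp for a fixed leader's decision \cite{SSJ}. The new information in Theorems \ref{upper} and \ref{lower} is the factor $p/(p-1)$, which equals $2$ under $(\mathcal H_2)$. Theorem \ref{upper} is asymptotic for each instance, and it does not bound the range of $\eps$ in terms of the input size.
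\end{rem}

\section{The optimistic variant}

Remark 3.2 of \cite{BH} proposes to reach the optimistic solution by reversing the sign of the penalty. The value of the resulting problem is
$$V^-_\eps=\max\Big\{f(y,x)\ \Big|\ y\in K,\ x\in\argmin_C\,\big(h(y,\cdot)-\eps f^2(y,\cdot)\big)\Big\}.$$
For bilinear data the follower now solves a quadratic program with one negative eigenvalue. Pardalos and Vavasis \cite{PV} proved that such programs are NP-hard. The next lemma is a version of their construction; see also \cite{Mat}.

Let $\omega_1,\dots,\omega_N$ be positive integers with $\omega_i>2\sum_{j<i}\omega_j$. Let $Q_N$ be the polytope of pairs $(b,r)$ with $b\in[0,1]^N$ and $\max\{0,b_i+b_j-1\}\le r_{ij}\le1$ for $j<i$. Define the linear functions
$$T(b)=\sum_i\omega_ib_i,\qquad U(b,r)=\sum_i\omega_i^2b_i+2\sum_{j<i}\omega_i\omega_jr_{ij}.$$
On $\{0,1\}^N$ the function $T$ takes distinct integer values. We write $\bar b$ for a nearest binary vector to $b$.

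\begin{lemma}\label{parab}
On $Q_N$ we have $U(b,r)-T(b)^2\ge\frac12\sum_i\omega_i|b_i-\bar b_i|$. If $b$ is binary and $r_{ij}=b_ib_j$, then $(b,r)\in Q_N$ and $U(b,r)=T(b)^2$.
\end{lemma}
\proofb We have $b_ib_j-r_{ij}\le\min\{b_ib_j,(1-b_i)(1-b_j)\}\le b_i(1-b_i)$, as one sees by comparing $b_j$ with $1-b_i$. Hence
\begin{align*}
U-T^2&=\sum_i\omega_i^2b_i(1-b_i)+2\sum_{j<i}\omega_i\omega_j(r_{ij}-b_ib_j)\\
&\ge\sum_i\omega_i\Big(\omega_i-2\sum_{j<i}\omega_j\Big)b_i(1-b_i).
\end{align*}
The bracket is at least $1$, and $b_i(1-b_i)\ge|b_i-\bar b_i|/2$. The second claim is immediate. \proofe

We use the lemma twice. One copy lets the follower read an assignment from a single real number chosen by the leader; such an encoding is also the idea behind \cite{SC}. The other lets him search over all completions of that assignment.

\begin{theo}\label{sigma}
Fix a rational $\eps>0$. For bilinear instances with $f$ independent of $y$, deciding whether $V_\eps^-\ge t$, for a given rational $t$, is $\Sigma_2^p$-complete. For every fixed integer $\Gamma\ge2$, it is $\Sigma_2^p$-hard to distinguish $V_\eps^-\ge t$ from $V_\eps^-\le t/\Gamma$, even if $K$ is an interval and $\cS(y)=\{0\}$ for all $y\in K$.
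\end{theo}
\proofb \emph{Membership.} The follower's objective is concave, so its minimizers form a union of faces of $C$. Thus $V^-_\eps\ge t$ if and only if there are $y\in K$ and a vertex $x$ with $f(x)\ge t$ that is at least as good for the follower as every vertex $x'$. For fixed $x$, these conditions are linear inequalities in $y$, each of polynomial size. If they are solvable in $K$, they have a solution of polynomial size, however many they are. So the problem is in $\Sigma_2^p$.

\emph{The instance.} Let $\Phi$ be a formula in conjunctive normal form in the variables $b_1,\dots,b_{N-1}$, with no variable repeated in a clause, and let $1\le m<N$. Call $a\in\{0,1\}^m$ \emph{blocking} if no satisfying assignment of $\Phi$ begins with $a$. Deciding whether a blocking vector exists is $\Sigma_2^p$-complete \cite{Sto}.

Put $L=3^N$ and $t=2\Gamma L$. Take $\omega_i=3^{i-1}$ for $i<N$, and $\omega_N=t$. Let $K=[0,3^m]$. Let $P$ be the set of $(a,r,b,r')\in Q_m\times Q_N$, where $Q_m$ uses the first $m$ weights, such that
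\begin{itemize}
\item $|a_i-b_i|\le1/2$ for $i\le m$;
\item for each clause of $\Phi$, the sum of its literals ($b_i$ or $1-b_i$) is at least $1-b_N$.
\end{itemize}
This is a nonempty polytope. On $P$ define
\begin{align*}
f_0&=L+T(b),\\
h_0&=\eps\Big[L^2+2LT(b)+U(b,r')+U(a,r)-2yT(a)+\frac{b_N}{10}-2\Big].
\end{align*}
Then $h_0-\eps f_0^2=\eps(D-y^2-2)$, where
\begin{equation}\label{D}
D=\big[U(a,r)-T(a)^2\big]+\big(T(a)-y\big)^2+\big[U(b,r')-T(b)^2\big]+\frac{b_N}{10}.
\end{equation}
All four terms are nonnegative. In particular $h_0\ge\eps(L^2-y^2-2)>0$.

Let $C=\{(\tau,\tau\zeta)\mid0\le\tau\le1,\ \zeta\in P\}$. Its inequalities are obtained by homogenizing those of $P$. Set $h=\tau h_0(y,\zeta)$ and $f=1+\tau(f_0(\zeta)-1)$. Both are affine in $(\tau,\tau\zeta)$, so we have a bilinear instance of polynomial size, with $f\ge1$ and $\cS(y)=\{0\}$. For fixed $\zeta$, the function $h-\eps f^2$ is strictly concave in $\tau$. Hence every penalized response is either the origin, where the cost is $-\eps$ and $f=1$, or a point $(1,\zeta)$ with $\zeta$ minimizing $D$ on $P$.

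\emph{Suppose that no vector is blocking.} Let $y\in K$, and let $(a,r,b,r')$ minimize $D$. Keep $(a,r)$. Replace $b$ by a satisfying assignment that begins with $\bar a$, followed by $b_N=0$, and replace $r'_{ij}$ by $b_ib_j$. The new point lies in $P$, and the last two terms of (\ref{D}) vanish there. They must therefore vanish at the minimizer too. So $b_N=0$ and $f_0\le2L$. This proves $V_\eps^-\le2L=t/\Gamma$.

\emph{Suppose that $a^*$ is blocking.} Take $y=T(a^*)\in K$. The binary point with $a=a^*$ and $b=(a^*,0,\dots,0,1)$ has $D=1/10$, so its cost is less than $-\eps$. Every response thus lies in $\{1\}\times P$ and has $D\le1/10$. By Lemma \ref{parab},
$$\sum_{i\le m}\omega_i|a_i-\bar a_i|+\sum_{i\le N}\omega_i|b_i-\bar b_i|\le\frac15,\qquad|T(a)-T(a^*)|<\frac13.$$
It follows that $|T(\bar a)-T(a^*)|<1$, so $\bar a=a^*$. For $i\le m$ we get $|\bar b_i-a_i^*|\le1/2+1/5<1$, so $\bar b$ begins with $a^*$. The vector $\bar b$ violates each clause inequality by at most $1/5$. Being binary, it satisfies them all. Since $a^*$ is blocking, this forces $\bar b_N=1$. Hence $f_0\ge L+\omega_N-1/5\ge t$, and $V^-_\eps\ge t$. \proofe

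\begin{rem}\rm
The square is responsible for the second level of the hierarchy. With the penalty $-\eps f$ the follower solves a linear program, and the argument of Proposition \ref{easy}(ii) puts the decision problem in NP. As in Section 3, the instance above is built for the given $\eps$.
\end{rem}

\section{Conclusion}

The quadratic penalty makes the leader's objective continuous, but it can turn a linear program into an NP-hard problem. With the opposite sign it can turn a trivial problem into a $\Sigma_2^p$-complete one. These results do not affect the convergence of the penalized values. They show that a guarantee of tractability for $(\cP_\eps)$ must allow a definite loss. For bilinear data with listed responses and a given $\eps$, that loss is described exactly by (\ref{cond}). For separated semialgebraic concave-convex data with an error of order $\eps$, it is a factor $2$ in the error as $\eps\to0$. In both settings the relaxation $(\cQ_\lambda)$ attains the bound.

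\end{document}
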